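\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corol}{\sc Corollary}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FEA}{\mathrm{FEA}(q,\A)}
\newcommand{\SOL}{\mathrm{SOL}(q,\A)}
\newcommand{\TCP}{\mathrm{TCP}(q,\A)}

\begin{document}

\title{\large\sc On a short proof of the sparse approximation theorem for the tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article we give a short, self-contained proof of a theorem of Deb and Das. It states that $l_p$ regularized minimization approximates minimal $l_p$ norm solutions of the tensor complementarity problem, and that for a $Z$-tensor the limit is the least feasible point, which is a sparse solution. The proof uses one order preserving map and one inequality, and it needs nothing from the theory of $Z$-functions. We also show that the sparse solution is unique for a $Z$-tensor, and we obtain the lower bound for nonzero entries of local minimizers without a gradient formula or a symmetry assumption.\\

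\noindent{\bf Keywords:} Tensor complementarity problem, sparse solution, least element, $Z$-tensor, $l_p$ regularization.

\noindent{\bf AMS subject classifications:} 15A69, 90C33.
\end{abstract}

\section{Introduction}

Nash equilibria of multilinear games can be computed from a complementarity problem with polynomial data, as Huang and Qi \cite{HQ} observed. This is the tensor complementarity problem of Song and Qi \cite{SQ}. For a real tensor $\A$ of order $m\geq 2$ and dimension $n$ and a vector $q\in\R^n$, the problem $\TCP$ asks for $u\in\R^n$ with
\begin{equation}\label{tcp}
u\geq 0,\qquad \A u^{m-1}+q\geq 0,\qquad u^T(\A u^{m-1}+q)=0 .
\end{equation}
The case $m=2$ is the linear complementarity problem. For details see \cite{CPS}.

A solution with the fewest nonzero entries is called sparse. In the linear case such solutions were investigated by Chen and Xiang \cite{CX} and by Shang, Zhang and Xiu \cite{SZX}, who proposed an $l_p$ regularized model for finding them. Luo, Qi and Xiu \cite{LQX} showed that a feasible problem with a $Z$-tensor has a least feasible point and that this point is a solution. Its sparsity is noted in \cite{LQX} and \cite{XLX}. For another class of tensors see \cite{SDCW}.

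Deb and Das \cite{DD} extended the regularized model to tensors. Their main result has three parts.
\begin{itemize}
\item[(A)] For a feasible problem with a $Z$-tensor, the least feasible point is a sparse solution \cite[Theorem 3.2]{DD}.
\item[(B)] For any solvable problem, the minimizers of the model have accumulation points as the parameter tends to zero, and all of these are minimal $l_p$ norm solutions \cite[Theorem 3.4]{DD}.
\item[(C)] For a $Z$-tensor, these accumulation points are sparse solutions \cite[Corollary 1]{DD}.
\end{itemize}
They also bound the nonzero entries of local minimizers from below \cite[Theorems 3.8 and 3.9]{DD}. We prove all these statements from the definitions.

The work behind (A) and (C) lies in the existence of a least feasible point that solves \eqref{tcp}. In \cite{DD} this is quoted from \cite{LQX}. There the Jacobian of $\A u^{m-1}$ is shown to be a $Z$-matrix, a differential criterion for $Z$-functions is applied, and the least element theorem for $Z$-functions is quoted in turn. That theorem goes back to Tamir \cite{Tamir}. Its usual short proof (see \cite{CPS} for matrices) has three steps: the feasible set is closed under componentwise minima, compactness gives a least point, and a perturbation based on continuity gives complementarity. We replace this whole chain by one explicit map, whose monotonicity can be read from the signs of its coefficients. Existence and complementarity then follow together, without derivatives, compactness or continuity.

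The ingredients are not new. The argument applied to the map is that of Knaster and Tarski \cite{Tarski}, which we write out in full. For an earlier use of it in complementarity theory see \cite{Fujimoto}. Without the truncation at zero, the map is used for equations with a strong $M$-tensor in \cite[Proposition 3]{LQX}; see also \cite{DW}. The reformulation of \eqref{tcp} by a minimum involving $u_i^{m-1}$ appears in \cite{GLQX}, and a fixed point method for tensor complementarity problems is given in \cite{HLW}. For (B) we claim no new idea. We use the classical penalty comparison \cite{FM}, as does \cite{DD}, condensed to a single inequality.

Lower bounds for nonzero entries originate with Chen, Xu and Ye \cite{CXY}, and the resulting choice of parameter with Chen, Ge, Wang and Ye \cite{CGWY}. The proof in \cite{DD} passes to a reduced problem on the support and quotes the differentiability and the gradient of the Fischer--Burmeister merit function from \cite{FP}. We move one coordinate towards zero and use the triangle inequality.

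Section 2 fixes the notation. In Section 3 we first prove (A), (B) and (C), as Theorem \ref{least}, Theorem \ref{approx} and Corollary \ref{limit}. We then treat the uniqueness of the sparse solution and the lower bound, neither of which is needed for the main result. Section 4 concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and denote the nonnegative orthant by $\R^n_+$. Inequalities between vectors are componentwise, and $\|u\|$ is the Euclidean norm. Throughout, $p\in(0,1)$ is fixed, $\|u\|_p^p=\sum_i|u_i|^p$, and $\|u\|_0$ is the number of nonzero entries of $u$.

Let $T_{m,n}$ be the set of real tensors of order $m$ and dimension $n$. For $\A=(a_{i_1\dots i_m})\in T_{m,n}$ and $x^2,\dots,x^m\in\R^n$, let $\A(x^2,\dots,x^m)$ be the vector with $i$th entry
\[
\sum_{i_2,\dots,i_m\in[n]}a_{ii_2\dots i_m}\,x^2_{i_2}\cdots x^m_{i_m},
\]
where the superscripts label the vectors. We put $\A u^{m-1}=\A(u,\dots,u)$ and
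\[
F(u)=\A u^{m-1}+q .
\]
By $\|\A\|$ we mean any constant for which $\|\A(x^2,\dots,x^m)\|\leq\|\A\|\,\|x^2\|\cdots\|x^m\|$ always holds. The spectral norm is the smallest choice, and the Frobenius norm is another.

The feasible set is $\FEA=\{u\geq 0: F(u)\geq 0\}$. The solution set $\SOL$ consists of the feasible $u$ with $u_iF_i(u)=0$ for all $i\in[n]$.

\begin{defn}\cite{LQX}
We call $\A\in T_{m,n}$ a $Z$-tensor if $a_{i_1\dots i_m}\leq 0$ whenever $i_1,\dots,i_m$ are not all equal.
\end{defn}

\begin{defn}\cite{DD}
A minimizer of $\|u\|_0$ over $\SOL$ is a sparse solution. A minimizer of $\|u\|_p^p$ over $\SOL$ is a minimal $l_p$ norm solution.
\end{defn}

The Fischer--Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ vanishes exactly when $a+b\geq 0$ and $ab=0$, that is, when $a\geq0$, $b\geq 0$ and $ab=0$. Hence $\SOL$ is the zero set of the continuous map
\[
\Phi(u)=\big(\phi(u_i,F_i(u))\big)_{i\in[n]} .
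\]
For $t>0$, the regularized model of \cite{DD} is
\begin{equation}\label{model}
\min_{u\in\R^n}\ f_t(u)=\tfrac12\|\Phi(u)\|^2+t\|u\|_p^p .
\end{equation}
Since $f_t$ is continuous and $f_t(u)\geq t\|u\|_p^p$, its sublevel sets are compact. So \eqref{model} has a global minimizer.

\section{Main results}

We begin with (A). The existence of the least element is part of what we prove.

\begin{theorem}\label{least}
Let $\A\in T_{m,n}$ be a $Z$-tensor, let $q\in\R^n$ and let $\FEA\neq\emptyset$. Then there is $y\in\SOL$ such that $y\leq v$ for all $v\in\FEA$. This $y$ is a sparse solution of $\TCP$.
\end{theorem}

\begin{proof}
Choose $s>0$ with $s\geq a_{i\dots i}$ for all $i$, and define $T:\R^n_+\to\R^n_+$ by
\[
T_i(u)=\Big(\max\big\{0,\ u_i^{m-1}-F_i(u)/s\big\}\Big)^{1/(m-1)} .
\]
Apart from its constant term, the polynomial $u_i^{m-1}-F_i(u)/s$ has nonnegative coefficients, so $T$ preserves order. Also $u_i^{m-1}-T_i(u)^{m-1}=\min\{u_i^{m-1},F_i(u)/s\}$. Hence, for $u\geq0$,
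\[
u\in\FEA\iff T(u)\leq u,\qquad u\in\SOL\iff T(u)=u .
\]
Let $y\geq 0$ be the componentwise infimum of $\FEA$. For every feasible $v$ we have $T(y)\leq T(v)\leq v$, so $T(y)\leq y$. Applying $T$ gives $T(T(y))\leq T(y)$. Thus $T(y)$ is feasible, and so $y\leq T(y)$. Therefore $T(y)=y$, that is, $y\in\SOL$. Finally, $0\leq y\leq v$ gives $\|y\|_0\leq\|v\|_0$ for every solution $v$.
\end{proof}

Here is the map $T$ for a problem with two solutions.

\begin{examp}
Following \cite[Example 5.1]{GLQX}, let $\A\in T_{4,2}$ have $a_{1111}=a_{2222}=1$, $a_{1112}=-2$ and all other entries zero, and let $q=(0,-1)^T$. With $s=1$ we get $T(u)=\big((2u_1^2u_2)^{1/3},\,1\big)^T$. The fixed points are $(0,1)^T$ and $(2,1)^T$, and the smaller one is the sparse solution.
\end{examp}

Next we prove (B), in which the tensor is arbitrary.

\begin{theorem}\label{approx}
Let $\A\in T_{m,n}$, $q\in\R^n$ and $\SOL\neq\emptyset$. Let $t_k>0$ tend to $0$, and let $u^k$ be a global minimizer of $f_{t_k}$. Then $\{u^k\}$ has an accumulation point, and every accumulation point is a minimal $l_p$ norm solution of $\TCP$.
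\end{theorem}

\begin{proof}
Let $c=\inf\{\|v\|_p^p:v\in\SOL\}$. Since $f_t(v)=t\|v\|_p^p$ on $\SOL$,
\[
\tfrac12\|\Phi(u^k)\|^2+t_k\|u^k\|_p^p\leq t_kc .
\]
So $u^k$ stays in the compact set $K=\{u:\|u\|_p^p\leq c\}$, and $\Phi(u^k)\to0$. Thus accumulation points exist, and each is a zero of $\Phi$ in $K$, which means a minimal $l_p$ norm solution.
\end{proof}

Statement (C) follows, with convergence of the whole sequence.

\begin{corol}\label{limit}
Let $\A$ be a $Z$-tensor and let $\FEA\neq\emptyset$. If $t_k>0$ tends to $0$ and $u^k$ is a global minimizer of $f_{t_k}$, then $u^k$ converges to the sparse solution $y$ of Theorem \ref{least}.
\end{corol}

\begin{proof}
Every solution $v\neq y$ satisfies $v\geq y\geq 0$, and hence $\|v\|_p^p>\|y\|_p^p$. By Theorem \ref{approx}, $y$ is the only accumulation point of $\{u^k\}$. As the sequence lies in the compact set $K$, it converges to $y$.
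\end{proof}

This completes the proof of the main result of \cite{DD}. We add that $y$ is the only sparse solution. For matrices this is due to \cite{SZX}, and for tensors with $q\leq0$ it is stated in \cite[Corollary 4]{LQX}. We allow any $q$. The substitution $z_i=u_i^{m-1}$ used below is familiar from $M$-tensor equations; see for instance \cite{LGW}.

\begin{theorem}\label{unique}
Under the assumptions of Theorem \ref{least}, $y$ is the unique sparse solution of $\TCP$.
\end{theorem}

\begin{proof}
Let $v$ be a sparse solution. Since $0\leq y\leq v$ and $\|v\|_0=\|y\|_0$, the two vectors have the same support $I$. So for small $\varepsilon>0$ the equations
\[
w_i^{m-1}=y_i^{m-1}-\varepsilon\,(v_i^{m-1}-y_i^{m-1}),\qquad i\in[n],
\]
define a vector $w$ with $0\leq w\leq y$. We show that $w$ is feasible.

If $i\notin I$, then $w_i=y_i=0$. The diagonal term of $F_i$ vanishes at both points, so $F_i(w)\geq F_i(y)\geq0$.

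Let $i\in I$, so that $F_i(y)=F_i(v)=0$. In the variables $z_j=u_j^{m-1}\geq0$, each monomial $u_{i_2}\cdots u_{i_m}$ is a geometric mean and hence concave, and the diagonal monomial is linear. As $\A$ is a $Z$-tensor, $F_i$ is convex in $z$. In these variables $y$ is the convex combination of $w$ and $v$ with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. Therefore
\[
0=(1+\varepsilon)F_i(y)\leq F_i(w)+\varepsilon F_i(v)=F_i(w).
\]
Thus $w\in\FEA$, so $w\geq y$. Hence $w=y$, which gives $v=y$.
\end{proof}

Now we fix $t>0$ and consider local minimizers of \eqref{model} with $f_t(u^*)\leq f_t(u_0)$ for a given point $u_0$. If $f_t(u_0)=0$ then $u^*=0$, so we assume $f_t(u_0)>0$.

\begin{theorem}\label{lower}
Let $\A\in T_{m,n}$ and $\mu>0$. Let $u^*$ be a local minimizer of \eqref{model} with $f_t(u^*)\leq f_t(u_0)$ and $\|u^*\|\leq\mu$. Put
\[
\kappa=2\big(1+(m-1)\|\A\|\mu^{m-2}\big),\qquad
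L=\left(\frac{tp}{\kappa\sqrt{2f_t(u_0)}}\right)^{\frac1{1-p}} .
\]
Then $|u_i^*|>L$ whenever $u_i^*\neq0$, and $\|u^*\|_0<f_t(u_0)/(tL^p)$.
\end{theorem}

\begin{proof}
Let $\|u\|,\|v\|\leq\mu$. Replacing $u$ by $v$ in one argument of $\A$ at a time gives $\|F(u)-F(v)\|\leq(m-1)\|\A\|\mu^{m-2}\|u-v\|$. By the triangle inequality $\phi$ is $2$-Lipschitz in each variable, so
\[
\|\Phi(u)-\Phi(v)\|\leq2\|u-v\|+2\|F(u)-F(v)\|\leq\kappa\|u-v\| .
\]
Let $a=|u_i^*|>0$ and $r=\|\Phi(u^*)\|$. Move the $i$th coordinate of $u^*$ towards $0$ by a small $\varepsilon>0$. The norm stays at most $\mu$, so local minimality gives
\[
\tfrac12r^2+ta^p\leq\tfrac12(r+\kappa\varepsilon)^2+t(a-\varepsilon)^p .
\]
Equality holds at $\varepsilon=0$, so the right side has nonnegative derivative there. That is, $tpa^{p-1}\leq\kappa r$. Since $\frac12r^2<f_t(u^*)\leq f_t(u_0)$, we obtain $a>L$. For $u^*\neq0$, summing over the support gives $tL^p\|u^*\|_0<t\|u^*\|_p^p\leq f_t(u_0)$. For $u^*=0$ the last claim is trivial.
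\end{proof}

\begin{remk}
In \cite[Theorem 3.8]{DD} the tensor is symmetric and $\mu$ bounds all local minimizers. Neither condition is needed here. One may always take $\mu=(f_t(u_0)/t)^{1/p}$, because $\|u\|\leq\|u\|_p$.

Our $L$ is the constant reached in the proof of that theorem and used in \cite[Theorem 3.9]{DD}. The printed statement of \cite[Theorem 3.8]{DD} omits the factor $\sqrt{f_t(u_0)}$, which cannot be dropped. To see this, take $n=1$, $m=2$, $\A=(1)$, $q=-16$, $p=\frac12$, $t=64$ and $u_0=16$. Then $f_t(0)=512$ and $f_t(u_0)=256$, so a global minimizer satisfies $0<|u^*|\leq16$. The constant without the factor is $32$.
\end{remk}

The rule for choosing the parameter in \cite[Theorem 3.9]{DD} is a rearrangement of the last bound.

\begin{corol}
In the setting of Theorem \ref{lower}, let
\[
\gamma(k)=k^{p-1}\big(\sqrt2\,\kappa/p\big)^pf_t(u_0)^{1-p/2},\qquad k\in[n].
\]
If $t\geq\gamma(k)$, then $\|u^*\|_0<k$. If $t\geq\gamma(1)$ and $\mu$ bounds the norms of the global minimizers, then $0$ is the unique global minimizer of \eqref{model}.
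\end{corol}

\begin{proof}
Substituting the value of $L$ gives $f_t(u_0)/(tL^p)=k\,(\gamma(k)/t)^{1/(1-p)}\leq k$, which proves the first claim. For the second, apply the first with $k=1$ to each global minimizer.
\end{proof}

\section{Conclusion}

In this article we have proved the sparse approximation theorem of Deb and Das from the definitions. For a $Z$-tensor, feasibility and complementarity read $T(u)\leq u$ and $T(u)=u$ for one order preserving map $T$, so the infimum of the feasible set is a sparse solution. One inequality then shows that the global minimizers of the regularized model converge to it. A convexity argument shows that there is no other sparse solution. The lower bound for nonzero entries and the rule for choosing the parameter follow from a Lipschitz estimate, and they hold for every tensor.

\end{document}
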